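# A Time-Change Theorem for Self-Loops and Bounded Delays in the Projected Consensus Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how self-loops, delays and the order of updates affect the projected consensus algorithm. All three may vary with time, provided that: 1) the weights are row-stochastic, the positive ones are bounded away from zero, and the delays are bounded; 2) each state influences all states computed at least a fixed time later; and 3) each agent divides the weight it gives to other agents in fixed proportions. For arbitrary nonempty closed convex sets, we prove that two runs with the same proportions and initial point agree for all time under an explicit change of clock, up to a constant multiple of the initial fixed-point residual. The constant depends on neither the sets nor the dimension. For linearly regular sets with a common point and a fixed accuracy, this yields the ratio of the worst-case iteration counts, and for reversible proportions the counts themselves, with a relative error that vanishes as the condition number grows. In particular, on a time-invariant network, smaller self-loop weights accelerate every sufficiently ill-conditioned problem of this kind by an explicit factor. Neither ill-conditioning nor fixed proportions can be dropped from this statement.**

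***Index Terms*—Constrained consensus, convergence rate, asynchronous algorithms, projection methods.**

## I. Introduction

Many tasks of a multi-agent network, such as solving linear equations or inequalities whose rows are stored at different places, amount to finding a common point of closed convex sets, each known to one agent. In the projected consensus algorithm of Nedić *et al.* [1], every agent repeatedly averages the states it receives and projects the average onto its own set. Convergence is known for unbalanced and switching networks, for delayed information, and for maps more general than projections [2]–[5]. Nedić and Liu [2] also gave an exponential upper bound on the error when the sets are regular and all agents have self-loops.

Takahashi and Kawashima [6] showed that, on a time-invariant graph, aperiodicity can replace the self-loops. They left the rate in this case open. They also observed that their experiments converged faster as the self-loop weights were reduced, and asked whether this holds in general. Upper bounds cannot decide such a question, since it concerns the actual speeds of two algorithms on the same problem. Exact rates are available for some linear problems, such as projections onto subspaces combined with central averaging [7], [8], and the classical factor of two between the Jacobi and Gauss–Seidel methods [9] is a comparison of the desired kind. These results rest on linear operator theory, which does not apply to general convex sets.

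This paper compares the trajectories themselves. Let $J_{ij}$ be the share of agent $j$ in the total weight that agent $i$ gives to other agents. We keep $J$ fixed, and let the self-loop weights, the delays and the update order vary with time, subject to uniform bounds on weights, delays and connectivity. To each such schedule we attach a clock $\Theta(k)$ that depends only on the weights. The results are as follows.

1) Two schedules started from the same point stay within a constant multiple of the initial fixed-point residual of each other at equal clock readings, for all time (Theorem 2). The sets need not be regular or have a common point.
2) Suppose that the sets have a common point and a finite condition number $\Lambda$. The worst-case clock time needed to reduce the error by a fixed factor $\delta$ is the same for all schedules up to $O(\sqrt\Lambda)$. It is at most $\Lambda\ln(1/\delta)+O(\sqrt\Lambda)$, with equality when $J$ is reversible (Theorem 3). Without regularity, polynomial worst-case rates pass from one schedule to another together with their leading constants (Theorem 4).
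3) In the setting of [6], with $J$ and $\delta$ fixed and $\Lambda$ large, the iteration count is asymptotically proportional to $\sum_i p_i/(1-a_i^i)$. Here $a_i^i$ are the self-loop weights and $p$ is the stationary distribution of $J$ (Corollary 1).

The closest estimates known to us come from evolution equations. General comparisons between discretizations of a monotone flow allow an error of order $\sqrt k$ times the first step after $k$ steps; see [10]. Rulla [11] and Nochetto *et al.* [12] removed the factor $\sqrt k$ for the implicit Euler method for subgradient flows, and [12] also treats angle-bounded operators. We borrow their idea of paying for interpolation errors with a summable dissipation term. In our problem, however, different agents are slowed down by different and changing amounts. The new step is to give each agent two local clocks, one for its state and one for its normal vector. They are chosen so that both the defect of the comparison and its running total vanish whenever the agents move with a common constant velocity.

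## II. Projected Consensus Algorithm

Let $m\ge2$, and let $X_1,\dots,X_m\subseteq\mathbb R^n$ be nonempty closed convex sets with projections $P_1,\dots,P_m$. Put $X=\bigcap_iX_i$ and $\mathcal X=\prod_iX_i$. For $u=(u^1,\dots,u^m)\in(\mathbb R^n)^m$ we write
$$|u|=\max_i\|u^i\|,\qquad \operatorname{diam}u=\max_{i,j}\|u^i-u^j\|.$$
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm on both $\mathbb R^n$ and $(\mathbb R^n)^m$. An $m\times m$ matrix acts by $(Ju)^i=\sum_jJ_{ij}u^j$, and $w\in\mathbb R^n$ is identified with $(w,\dots,w)$.

With time-invariant weights $a^i_j\ge0$, the algorithm of [1] is
$$x^i(k)=P_i\Big[\sum_{j=1}^m a^i_jx^j(k-1)\Big],\qquad x(0)\in\mathcal X. \tag{1}$$

*Theorem 1 (See [6]):* Suppose that $X\neq\emptyset$, that $(a^i_j)$ is row-stochastic, and that its graph is strongly connected and aperiodic. Then all states generated by (1) tend to one point of $X$.

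We study the more general iteration
$$x^i(k)=P_i\Big[\sum_{j=1}^m\sum_{d=0}^D a^i_j(k,d)\,x^j(k-d)\Big],\qquad k\ge1, \tag{2}$$
where $D\ge1$ and the states $x(k)\in\mathcal X$, $-D<k\le0$, are given. The nonnegative weights form a *schedule*, and a solution of (2) is a *trajectory*. It *starts at rest* from $u$ if $x(k)=u$ for all $k\le0$. Lags $d\ge2$ are delays, and lag $0$ lets an agent use a state computed earlier in the same round. The total weight that agent $i$ gives to the others is
$$b_i(k)=\sum_{j\ne i}\sum_da^i_j(k,d).$$

The *space-time graph* has vertices $(i,k)$, $k>-D$, and an edge from $(j,k-d)$ to $(i,k)$ whenever $a^i_j(k,d)>0$. The *window* at time $k\geq0$ consists of the vertices $(i,l)$ with $k-D<l\le k$.

## III. Trajectory Analysis

Fix an irreducible row-stochastic matrix $J$ with zero diagonal, and let $p$ be its stationary distribution. All schedules in this section and the next satisfy the following assumption with this $J$.

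*Assumption 1:* There are $\alpha>0$ and a positive integer $R$ such that the following hold.

1) $\sum_{j,d}a^i_j(k,d)=1$, every positive weight is at least $\alpha$, and the space-time graph has no directed cycle.
2) There is a directed path from $(j,l)$ to $(i,k)$ for all $i,j$ whenever $l\ge1$ and $k\ge l+R$.
3) $\sum_da^i_j(k,d)=b_i(k)J_{ij}$ for all $j\ne i$ and $k\ge1$.

Every network in Theorem 1 satisfies this assumption with $J_{ij}=a^i_j/(1-a^i_i)$ for $j\neq i$. Given the other conditions, the second also holds in the partially asynchronous setting of [13], where $a^i_i(k,1)>0$ always and each agent has $b_i(k)>0$ at bounded intervals. The assumption is preserved when an initial part of the schedule is discarded.

The letters $C$ and $c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $J$ and on the parameters $\alpha,D,R$ of the schedules involved. They never depend on $n$, the sets or the initial states.

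We first construct the clock. The next lemma adapts the absolute probability sequences of Kolmogorov and Blackwell, which were applied to constrained consensus in [2].

*Lemma 1:* There are numbers $\pi_i(k)\ge0$, $k\ge1$, such that the edge flows $q^i_j(k,d)=\pi_i(k)a^i_j(k,d)$ have the following properties.

1) The total flow leaving $(j,l)$ is $\pi_j(l)$ for $l\ge1$.
2) For each $k\ge0$, the edges from times $\le k$ to times $>k$ carry total flow one.

Any such numbers satisfy $c\le\pi_i(k)\le C$.

*Proof:* Start a random walk at $(1,K)$, move from $(i,k)$ to $(j,k-d)$ with probability $a^i_j(k,d)$, and stop on reaching a time $\le0$. The probabilities of visiting the vertices have both properties at times less than $K$. Let $K\to\infty$ along a diagonal subsequence.

For the bounds, note that $\pi$ at the tail of an edge is at least $\alpha$ times $\pi$ at its head. By 2), some vertex with time in $(l+R,l+R+D]$ has $\pi\ge1/(mD)$. It is reached from $(j,l)$ in at most $m(R+D+1)$ edges, so $\pi_j(l)\ge c$. Going backward from $(j,l)$ along at most $m$ edges, we find an edge from a time $<l$ to time $l$ with flow at least $\alpha^m\pi_j(l)$. Hence $\pi_j(l)\le\alpha^{-m}$. ■

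We fix one such family and define the *clock*
$$\Theta(k)=\sum_{l=1}^k\sum_{i=1}^m\pi_i(l)b_i(l). \tag{3}$$
It counts the expected number of changes of agent made by the backward walk during the first $k$ rounds. By the second condition in Assumption 1, each agent has $b_i(l)\ge\alpha$ for some $l\in[k+1,k+R+1]$. Therefore
$$0\le\Theta(k+1)-\Theta(k)\le C,\qquad \Theta(k+R+1)-\Theta(k)\ge c. \tag{4}$$

For a sequence $e(k)$, $k>-D$, with scalar or vector entries, put
$$(\mathcal Le)^i(k)=\sum_{j,d}q^i_j(k,d)\big(e^i(k)-e^j(k-d)\big),\qquad k\geq1.$$
The variational characterization of a projection shows that every trajectory satisfies
$$\langle(\mathcal Lx)^i(k),\,x^i(k)-u^i\rangle\le0\qquad\text{for all }u^i\in X_i. \tag{5}$$

Let $Me(k)$ be the flow-weighted average of $e$ over the tails of the edges from times $\le k$ to times $>k$. It is a convex combination of the values of $e$ in the window at time $k$. Conservation of flow at the vertices with time $k$ gives
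$$\sum_i(\mathcal Le)^i(k)=Me(k)-Me(k-1). \tag{6}$$
Let $W$ be the result of applying $M$ to the scalars $\|e^i(k)\|^2$. Using (6) for these scalars, we obtain
$$2\langle\mathcal Le(k),e(k)\rangle=W(k)-W(k-1)+E(k), \tag{7}$$
where $E(k)=\sum_{i,j,d}q^i_j(k,d)\|e^i(k)-e^j(k-d)\|^2$. Finally, for $k\ge1$ let $\omega_e(k)$ be the diameter of $\{e^i(l):1\le i\le m,\ k-D\le l\le k\}$.

The following energy estimate tolerates a square-summable defect, provided that its running total is also square-summable.

*Lemma 2:* Suppose that, for all $k\ge1$,
$$\langle\mathcal Le(k),e(k)\rangle+\gamma(k)\le\langle r(k),e(k)\rangle+\varepsilon(k),\qquad \sum_ir^i(k)=s(k)-s(k-1),$$
where $\gamma(k),\varepsilon(k)\ge0$. Let $e_0=\max_{k\le R+D}|e(k)|$. Then, for every $K\ge1$,
$$|e(K)|^2+\sum_{k=1}^K\big(\omega_e(k)^2+\gamma(k)\big)\le C\Big(e_0^2+\|s(0)\|^2+\sum_{k=1}^K\big(|r(k)|^2+\|s(k)\|^2+\varepsilon(k)\big)\Big).$$

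*Proof:* Write the claim as $Y^2\le CZ^2$. For $k>R+D$, every vertex entering $\omega_e(k)$ is reached from $(1,k-R-D)$ by a path of bounded length whose edges have flow at least $c$. Hence $\omega_e(k)^2\le C\sum_{l=k-R-D}^kE(l)$. For smaller $k$ we have $\omega_e(k)\le2e_0$. Also $|e(K)|\le W(K)^{1/2}+\omega_e(K)$. Summing (7) therefore gives
$$Y^2\le C\Big(Z^2+\Big|\sum_{k=1}^K\langle r(k),e(k)\rangle\Big|\Big).$$
By summation by parts, the last sum equals
$$\sum_{k=1}^K\Big(\sum_i\langle r^i(k),e^i(k)-e^1(k)\rangle-\langle s(k-1),e^1(k)-e^1(k-1)\rangle\Big)+\langle s(K),e^1(K)\rangle-\langle s(0),e^1(0)\rangle.$$
Its absolute value is at most $CZ(Y+Z)$ by the Cauchy–Schwarz inequality. Thus $Y\le CZ$. ■

We measure the size of a step by the *residual* of $u\in\mathcal X$ and the *speed* of a trajectory:
$$\operatorname{res}(u)=\max_i\|P_i[(Ju)^i]-u^i\|,\qquad v_x(k)=\operatorname{res}(x(k))+\max_{k-D<l\le k}|x(l)-x(k)|.$$

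*Lemma 3:* Let $x$ and $\tilde x$ be trajectories of one schedule, and let $k\ge0$.

1) The maximum of $\|x^i(l)-\tilde x^i(l)\|$ over the window at time $k$ is nonincreasing in $k$.
2) $|x(k+1)-x(k)|\le Cv_x(k)$ and $v_x(k+1)\le Cv_x(k)$.
3) $v_x(k)\le C\max\{|x(l)-x(l-1)|:k-D+2\le l\le k+R+1\}$.

*Proof:* Part 1) follows from the nonexpansiveness of $P_i$ by induction along the acyclic space-time graph.

Put $u=x(k)$ and $\phi_i(b)=P_i[(1-b)u^i+b(Ju)^i]-u^i$. For $0<b\le1$, monotonicity of the normal cone of $X_i$ gives $\langle\phi_i(b)/b-\phi_i(1),\phi_i(1)-\phi_i(b)\rangle\ge0$. The Cauchy–Schwarz inequality then yields the standard bounds (cf. [14])
$$b\|\phi_i(1)\|\le\|\phi_i(b)\|\le\|\phi_i(1)\|, \tag{8}$$
which also hold for $b=0$. For $l>k$, the third condition in Assumption 1 gives
$$\|x^i(l)-u^i-\phi_i(b_i(l))\|\le\max_{(j,l')\to(i,l)}\|x^j(l')-u^j\|.$$
Take $l=k+1$ and go through the agents in an order compatible with the edges of lag $0$. This proves the first inequality in 2), and the second follows because $\operatorname{res}$ is 2-Lipschitz. For 3), choose for each $i$ a time $l\in[k+1,k+R+1]$ with $b_i(l)\ge\alpha$ and use the lower bound in (8). ■

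Every schedule will be compared with a single reference. Let $L=\operatorname{diag}(p)(I-J)$. Its rows and columns sum to zero, and the kernels of $L$ and $L^{\mathrm T}$ consist of the constant vectors. In particular,
$$|\langle Lu,u'\rangle|\le C\operatorname{diam}u\,\operatorname{diam}u'. \tag{9}$$
Since $p_i=\sum_{j\ne i}p_jJ_{ji}\le1-p_i$, we have $p_i\le1/2$. The *reference iteration*
$$y^i(l)=P_i\big[y^i(l-1)-(Ly(l-1))^i\big] \tag{10}$$
therefore satisfies Assumption 1, with $D=1$, $b_i=p_i$, $\pi_i=1/m$ and clock $l/m$. Put
$$\Delta(l)=y(l)-y(l-1),\qquad g(l)=-\Delta(l)-Ly(l-1).$$
For this schedule $g=-m\mathcal Ly$, so $g^i(l)$ is an outward normal of $X_i$ at $y^i(l)$. The quantities $\omega_y$ and $\omega_\Delta$ are always taken with $D=1$.

*Lemma 4:* Let $y$ satisfy (10), and let $v=\operatorname{res}(y(0))$. Then $|\Delta(l)|$ is nonincreasing and at most $v$. Moreover, for all integers $K,h\ge1$,
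$$\sum_{l>K}\omega_\Delta(l)^2\le C|\Delta(K)|^2, \tag{11}$$
$$\sum_{l\ge1}\langle g(l+h)-g(l),\,y(l+h)-y(l)\rangle\le Ch^2v^2. \tag{12}$$

*Proof:* The first statement follows from Lemma 3 and (8). The difference $e$ of two reference trajectories satisfies $\langle\mathcal Le,e\rangle\le0$ by (5), and $e_0\le|e(0)|$ by Lemma 3. Lemma 2 thus applies with $\gamma=-\langle\mathcal Le,e\rangle$ and with $r,s,\varepsilon$ equal to zero. Take $e(l)=\Delta(l+K)$ for (11) and $e(l)=y(l+h)-y(l)$ for (12). ■

Call a sequence of the form $\xi^j(l)=u^j+lw$ a *rigid motion*. By (11), a reference trajectory is locally a rigid motion up to square-summable errors. The next lemma exploits this fact.

*Lemma 5:* Let $x$ be a trajectory of (2). Let $y$ be the reference trajectory with $y(0)=x(0)$, interpolated linearly between integers. There are numbers $\tau_i(k)$ with $0\le\tau_i(k)-m\Theta(k)\le C$ for $k\geq0$ such that $z^i(k)=y^i(\tau_i(k))$ satisfies
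$$\sup_{k\ge0}|x(k)-z(k)|^2+\sum_{k\ge1}\omega_{x-z}(k)^2\le Cv_x(0)^2.$$

*Proof:* In this proof $\mathcal L$ and $M$ belong to the schedule of $x$. Put $v=v_x(0)$ and $\lambda_i(k)=\pi_i(k)b_i(k)/p_i$. A bar denotes the arithmetic mean over the agents.

*Step 1 (Local clocks):* Let $T$ be an integer to be fixed later. Set $\tau_i(k)=T$ for $k\le0$, and for $k\ge1$ set
$$\tau_i(k)=\sum_{j,d}a^i_j(k,d)\tau_j(k-d)+\frac{b_i(k)}{p_i},\qquad \sigma_i(k)=\sigma_i(k-1)+m\lambda_i(k). \tag{13}$$
The first equation says that $\mathcal L\tau=\lambda$. Let $\mu_j(k)$ be the total weight that $M$ gives to agent $j$ at time $k$. We choose $\sigma(0)$ so that
$$L^{\mathrm T}\sigma(k)=m\mu(k)-\mathbf 1,\qquad \bar\sigma(k)=M\tau(k) \tag{14}$$
holds at $k=0$. This is possible because the entries of $m\mu(0)-\mathbf 1$ sum to zero and $L^{\mathrm T}\mathbf 1=0$.

For any linearly interpolated sequence $\xi:\mathbb Z\to(\mathbb R^n)^m$, put $g_\xi(l)=\xi(l-1)-\xi(l)-L\xi(l-1)$ and define
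$$z_\xi^i(k)=\xi^i(\tau_i(k)),\qquad \nu_\xi^i(k)=\frac1m\int_{\sigma_i(k-1)}^{\sigma_i(k)}g^i_\xi(\lceil t\rceil)\,dt,\qquad r_\xi=-\mathcal Lz_\xi-\nu_\xi,$$
$$s_\xi(k)=\bar\xi(t_0)-Mz_\xi(k)-\frac1m\sum_i\int_{t_0}^{\sigma_i(k)}g^i_\xi(\lceil t\rceil)\,dt. \tag{15}$$
Since $\bar g_\xi(l)=\bar\xi(l-1)-\bar\xi(l)$, the right-hand side of (15) does not depend on $t_0$. By (6),
$$\sum_ir_\xi^i(k)=s_\xi(k)-s_\xi(k-1). \tag{16}$$

*Step 2 (Rigid motions):* Let $\xi^j(t)=u^j+tw$. Then $g_\xi^i=-w-(Lu)^i$. The third condition in Assumption 1 and $\mathcal L\tau=\lambda$ give
$$(\mathcal Lz_\xi)^i(k)=\lambda_i(k)\big((Lu)^i+w\big)=-\nu^i_\xi(k).$$
Hence $r_\xi=0$, and $s_\xi$ is constant by (16). Evaluating (15) with $t_0=0$, we find
$$s_\xi(k)=\frac1m\sum_j\big(1-m\mu_j(k)+(L^{\mathrm T}\sigma(k))_j\big)u^j+\big(\bar\sigma(k)-M\tau(k)\big)w.$$
This vanishes at $k=0$, and therefore for all $k$. As $u$ and $w$ are arbitrary, (14) holds for all $k\ge0$.

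*Step 3 (The clocks stay together):* By (14), $\sigma_i(k)=\bar\sigma(k)+O(1)$. By (13), $\sum_ip_i(\sigma_i(k)-\sigma_i(0))=m\Theta(k)$. So $\sigma_i(k)$ and $M\tau(k)$ both equal $T+m\Theta(k)+O(1)$.

Next, unroll the recursion for $\tau$ back to the window at time $k$. Each $\tau_i(l)$ with $k<l\le k+R+D$ becomes a convex combination of the values in that window plus a number in $[0,C]$. Fix a vertex of the window from which $(1,k+1)$ can be reached. For $l>k+R$, all these combinations give weight at least $c$ to this vertex. Thus the diameter of $\tau$ over the window at time $k+R+D$ is at most $1-c$ times its diameter over the window at time $k$, plus $C$. These diameters are consequently bounded for all $k$, and $\tau_i(k)=M\tau(k)+O(1)$.

Put $l_k=T+\lfloor m\Theta(k)\rfloor$. By these estimates and (4), there is a positive integer $B\le C$, independent of $T$, such that $I_k=[l_k-B,l_k+B]$ contains all $\tau_i(l)$ and $\sigma_i(l)$ defined for $k-D\le l\le k$. We now fix $T=B+1$. Then $I_k\subset[1,\infty)$ and $0\le\tau_i(k)-m\Theta(k)\le C$. By (4), each integer belongs to at most $C$ of the intervals $I_k$.

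*Step 4 (The defect):* Take $\xi=y$, extended arbitrarily to negative times, and drop the subscript $\xi$. With $t_0=l_k$ in (15), both $r(k)$ and $s(k)$ are linear combinations, with bounded coefficients, of the vectors $y^j(l)$ with integer $l\in I_k$. By Step 2, they do not change if we subtract from $y$ the rigid motion $y^j(l_k)+(l-l_k)\Delta^1(l_k)$. Therefore
$$|r(k)|+\|s(k)\|\le C\sum_{l=l_k-B+1}^{l_k+B}\omega_\Delta(l),$$
where the term $r(0)$ is omitted. By (11),
$$\sum_{k\ge1}|r(k)|^2+\sum_{k\ge0}\|s(k)\|^2\le Cv^2.$$

*Step 5 (The energy estimate):* Let $e=x-z$, so that $\mathcal Le=\mathcal Lx+\nu+r$. Convexity gives $z(k)\in\mathcal X$, so $\langle\mathcal Lx(k),e(k)\rangle\le0$ by (5). For integers $l,l'\in I_k$, the normality of $g^i(l)$ and then of $g^i(l')$ gives
$$\langle g^i(l),x^i(k)-y^i(l')\rangle\le\langle g^i(l),y^i(l)-y^i(l')\rangle\le\langle g^i(l)-g^i(l'),y^i(l)-y^i(l')\rangle,$$
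and the last expression is nonnegative. Now $\nu^i(k)$ is $\lambda_i(k)$ times a convex combination of such $g^i(l)$, and $z^i(k)$ is a convex combination of such $y^i(l')$. Hence
$$\langle\nu(k),e(k)\rangle\le\varepsilon(k):=C\sum_{l,l'\in I_k\cap\mathbb Z}\langle g(l)-g(l'),y(l)-y(l')\rangle.$$
By (12) with $h\le2B$, we have $\sum_k\varepsilon(k)\le Cv^2$. Lemmas 3 and 4 give $e_0\le Cv$. Lemma 2, with (16) and Step 4, completes the proof. ■

We can now state the main result. It does not require $X\ne\emptyset$, and the trajectories in it may be unbounded.

*Theorem 2:* Let two schedules satisfy Assumption 1 with the same $J$, and let $\Theta,\Theta'$ be their clocks. If $x,x'$ are respective trajectories with $x(0)=x'(0)=u$, then for all $k,k'\ge0$,
$$|x(k)-x'(k')|\le C\big(1+|\Theta(k)-\Theta'(k')|\big)\big(v_x(0)+v_{x'}(0)\big).$$
If both start at rest, the last factor is $2\operatorname{res}(u)$.

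*Proof:* Let $y$ be the reference trajectory from $u$. Its interpolation is $\operatorname{res}(u)$-Lipschitz by Lemma 4. Lemma 5 then gives $|x(k)-y(m\Theta(k))|\le Cv_x(0)$, and likewise for $x'$. The triangle inequality proves the claim. ■

## IV. Convergence Rate Analysis

From now on $X\ne\emptyset$. We measure the error by the Lyapunov function of [6], minimized over the solution:
$$f(u)=\min_{w\in X}|u-w|,\qquad f_x(k)=\min_{w\in X}\max_{k-D<l\le k}|x(l)-w|.$$
Each $w\in X$ is a constant trajectory, so $f_x$ is nonincreasing by Lemma 3.

Theorem 2 is most useful once the speed is small, and the next lemma shows that this happens quickly. Its first part is a discrete form of the smoothing argument for parabolic variational inequalities [15]. For the corresponding property of cyclic projections onto subspaces, see [16].

*Lemma 6:* Every trajectory satisfies $v_x(k)\le Cf_x(0)/k$ for $k\ge1$.

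*Proof:* First let $y$ be a reference trajectory, and put $f_0=f(y(0))$. Lemma 2, applied to $y-w$ with the minimizing $w\in X$, gives $\sum_l\omega_y(l)^2\le Cf_0^2$. From $\langle g(l),\Delta(l)\rangle\ge0$ and (9) we get, for $l\ge2$,
$$\|\Delta(l)\|^2\le-\langle Ly(l-1),\Delta(l)\rangle\le C\omega_y(l)\omega_\Delta(l).$$
Summing over $K<l\le2K$ and using (11) yields $K|\Delta(2K)|^2\le Cf_0|\Delta(K)|$. Thus $t_K=K|\Delta(K)|$ satisfies $t_{2K}^2\le Cf_0t_K$ and $t_1\le2f_0$. It follows that $t_K\le Cf_0$ for powers of two, and by monotonicity
$$|\Delta(K)|\le Cf(y(0))/K\qquad(K\ge1). \tag{17}$$

Now let $x$ be any trajectory, and put $f_0=f_x(0)$. Clearly $v_x(k)\le4f_0$. Lemma 5, applied from time $k$ on, bounds all later steps by $Cv_x(k)$. So part 3) of Lemma 3 gives
$$v_x(k')\le Cv_x(k)\qquad(k'\ge k). \tag{18}$$
Apply Lemma 5 from a time $K\ge2D$ on. By (4) and (17), the $k$-th step after time $K$ has size at most $\omega(k)+Cf_0/k$, where $\sum_k\omega(k)^2\le Cv_x(K)^2$. Part 3) of Lemma 3 and (18) now give
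$$Kv_x(3K)^2\le C\sum_{k=2K}^{3K}v_x(k)^2\le C\big(v_x(K)^2+f_0^2/K\big).$$
One application of this inequality gives $v_x(3K)^2\le Cf_0^2/K$, and a second gives $v_x(9K)^2\le Cf_0^2/K^2$. Together with (18), this proves the lemma. ■

Consider two schedules. Let $x$ be a trajectory of the first, let $l\ge1$, and let $x'$ be the trajectory of the second that starts at rest from $x(2l)$. Then
$$f_x(k)\le f_{x'}(k')+Cf_x(l)/l\qquad\text{whenever }\Theta(k)\ge\Theta'(k')+Cl. \tag{19}$$
Indeed, for large $C$ the condition implies $k>2l$ and $\Theta'(k')\le\Theta(k)-\Theta(2l)$. Since $f_{x'}$ is nonincreasing, we may increase $k'$ until these two readings differ by $O(1)$. By Theorem 2 and (18), the states of $x$ in the window at time $k$ are then within $Cv_x(2l)$ of $x'(k')$. Finally, $v_x(2l)\le Cf_x(l)/l$ by Lemma 6.

For the given sets, let $\rho(k)$ be the least number in $[0,1]$ such that $f_x(k)\le\rho(k)f_x(0)$ for all trajectories. For $0<\delta<1$, the *iteration count* is
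$$N(\delta)=\min\{k\ge1:\rho(k)\le\delta\}.$$
The worst case is taken over the initial states only. By (19),
$$\rho(k)\le\rho'(k')+C/l\qquad\text{whenever }\Theta(k)\ge\Theta'(k')+Cl. \tag{20}$$
We write $\rho_*$ and $N_*$ for the reference iteration. Note that $\rho_*(k+l)\le\rho_*(k)\rho_*(l)$.

Let
$$Q(u)=\langle Lu,u\rangle=\frac12\sum_{i,j}p_iJ_{ij}\|u^i-u^j\|^2,$$
which lies between constant multiples of $(\operatorname{diam}u)^2$. The *condition number* $\Lambda$ is the least number $\ge1$ such that $f(u)^2\le\Lambda Q(u)$ for all $u\in\mathcal X$, or $\infty$ if there is none.

It is finite exactly when the sets are linearly regular [17], that is, when $\operatorname{dist}(w,X)\le\kappa\max_i\operatorname{dist}(w,X_i)$ for some $\kappa$ and all $w\in\mathbb R^n$. Indeed, this inequality gives $f(u)\le(\kappa+1)\operatorname{diam}u$, and the converse follows by taking $u^i=P_i[w]$. We call $J$ *reversible* if $p_iJ_{ij}=p_jJ_{ji}$ for all $i,j$, that is, if $L$ is symmetric.

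*Lemma 7:* Let $\Lambda<\infty$. For all integers $k\ge1$ and $h\ge2$, the following hold.

1) $\rho_*(k)\ge1-C\sqrt{k/\Lambda}$.
2) $\rho_*(k+2h)^2\le\big(1+\frac{2(1-1/h)}{m\Lambda}\big)^{-k}+C/h$.
3) If $J$ is reversible, then $\rho_*(k)\ge e^{-k/(m\Lambda)}-C/\sqrt\Lambda$.

*Proof:* 1) Let $y(0)=u$ and $e=y-u$. By (5), Lemma 2 applies with $r=-Lu/m$ and $s=0$. Since $e_0\le C\operatorname{res}(u)\le C\operatorname{diam}u$, it gives $|y(k)-u|^2\le CkQ(u)$. Hence $(1-\rho_*(k))f(u)\le C\sqrt{kQ(u)}$ for all $u\in\mathcal X$, which proves the claim.

2) Let $\Omega=\{(w,\dots,w):w\in X\}$ and $F(l)=\operatorname{dist}(y(l),\Omega)^2/m$. Then $F(l)\le f(y(l))^2\le\Lambda Q(y(l))$. For $w\in X$, the inequality $\langle g(l),y(l)-w\rangle\ge0$ gives
$$\|y(l)-w\|^2\le\|y(l-1)-w\|^2-2Q(y(l))+2\langle L\Delta(l),y(l)\rangle.$$
By (9), the last term is at most $2Q(y(l))/h+Ch\,\omega_\Delta(l)^2$ for $l\geq2$. Thus
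$$\Big(1+\frac{2(1-1/h)}{m\Lambda}\Big)F(l)\le F(l-1)+Ch\,\omega_\Delta(l)^2.$$
Iterate this over $h<l\le h+k$. By (11) and (17), the error terms add up to at most $Cf(y(0))^2/h$. So $F(k+h)$ is at most $f(y(0))^2$ times the asserted bound.

The vector $\psi(l)=(\|y^i(l)-w\|^2)_i$ satisfies $\psi(l)\le(I-L)\psi(l-1)$ entrywise. Since $I-L$ is primitive and doubly stochastic, the entries of $(I-L)^h$ are at most $1/m+C/h$. Hence $f(y(k+2h))^2\le(1+C/h)F(k+h)$, which proves the claim.

3) We may assume that $\Lambda$ is large. Let $\Gamma$ be the supremum of $\operatorname{dist}(u,\Omega)^2/Q(u)$ over $\mathcal X\setminus\Omega$. From
$$\operatorname{dist}(u,\Omega)/\sqrt m\le f(u)\le\operatorname{dist}(u,\Omega)/\sqrt m+\operatorname{diam}u \tag{21}$$
we get $\Gamma=m\Lambda+O(\sqrt\Lambda)$. Choose $u\in\mathcal X$ that nearly attains $\Gamma$. After translating and scaling all the sets, we may assume that the projection of $u$ onto $\Omega$ is $0$, that $\|u\|=1$, and that $Q(u)\le1/\Gamma+1/\Gamma^2$.

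For $0\le t\le1$ we have $tu\in\mathcal X$. Every $u'\in\mathcal X$ satisfies $\operatorname{dist}(u',\Omega)\ge\langle u,u'\rangle$, and hence $\Gamma Q(u')\ge2t\langle u,u'\rangle-t^2$. Consequently
$$Q(tu)-Q(u')\le-\frac{2t}{\Gamma}\langle u,u'-tu\rangle+\frac{t^2}{\Gamma^2}. \tag{22}$$
Start $y$ from $u$. Because $L$ is symmetric and $0\le Q(\cdot)\le\|\cdot\|^2$, expanding $\langle g(l),y(l)-tu\rangle\ge0$ gives the usual projected gradient inequality
$$\|y(l)-tu\|^2\le\|y(l-1)-tu\|^2+Q(tu)-Q(y(l)).$$
Put $t_l=(1-1/\Gamma)^l$. Taking $t=t_{l-1}$ and using (22), we obtain
$$\|y(l)-t_lu\|^2\le\|y(l-1)-t_{l-1}u\|^2+2t_{l-1}^2/\Gamma^2.$$
Thus $\|y(k)-t_ku\|^2\le2/\Gamma$, and $\operatorname{dist}(y(k),\Omega)\ge t_k-\sqrt{2/\Gamma}$. By (21), $f(u)\le(1+C/\sqrt\Gamma)/\sqrt m$ and $\rho_*(k)\ge t_k-C/\sqrt\Gamma$. Finally, $t_k=e^{-k/(m\Lambda)}+O(\Lambda^{-1/2})$ uniformly in $k$, because
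$$\sup_{t\ge0}|e^{-(1+\eta)t}-e^{-t}|\le C|\eta|\qquad(|\eta|\le1/2). \tag{23}$$
This proves the claim. ■

*Theorem 3:* Let $X\ne\emptyset$, $\Lambda<\infty$ and $0<\delta<1$. Let two schedules satisfy Assumption 1 with the same $J$. Then, with constants that may also depend on $\delta$,
$$|\Theta(N(\delta))-\Theta'(N'(\delta))|\le C\sqrt\Lambda,$$
$$c\Lambda-C\sqrt\Lambda\le\Theta(N(\delta))\le\Lambda\ln(1/\delta)+C\sqrt\Lambda.$$
If $J$ is reversible, then
$$|\Theta(N(\delta))-\Lambda\ln(1/\delta)|\le C\sqrt\Lambda.$$

*Proof:* We omit the argument $\delta$. If $\Lambda$ is below any given constant, part 2) of Lemma 7 and (20) show that $N$ and $N'$ are bounded, and all claims follow. So assume that $\Lambda$ is large. Part 2) with $h=\lceil\sqrt\Lambda\rceil$, together with (23), gives
$$\rho_*(k)^2\le e^{-2k/(m\Lambda)}+C/\sqrt\Lambda\qquad(k\ge0). \tag{24}$$
Here we used that shifting $k$ by at most $2h$ changes the exponential by $O(\Lambda^{-1/2})$. By (24) and part 1) of Lemma 7,
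$$c\Lambda\le N_*/m\le\Lambda\ln(1/\delta)+C\sqrt\Lambda.$$
In the reversible case, part 3) gives $N_*/m\ge\Lambda\ln(1/\delta)-C\sqrt\Lambda$. It remains to prove that $|\Theta(N)-N_*/m|\le C\sqrt\Lambda$ for each schedule.

Take $l=\lceil\sqrt\Lambda\rceil$, and let $\eta=C/l$ be the error in (20) for comparisons with the reference in either direction. By (24), there is an integer $k_1=O(\sqrt\Lambda)$ with $\rho_*(k_1)\le1-\eta/\delta$. Then $\rho_*(N_*+k_1)\le\delta-\eta$. So (20) gives $\rho(k)\le\delta$ as soon as $\Theta(k)\ge(N_*+k_1)/m+Cl$. This proves $\Theta(N)\le N_*/m+C\sqrt\Lambda$.

Conversely, (20) gives $\rho_*(k_2)\le\delta+\eta$ for $k_2=\lceil m(\Theta(N)+Cl)\rceil$. Hence $\rho_*(k_2+k_1)\le(\delta+\eta)(1-\eta/\delta)\le\delta$, and $N_*\le m\Theta(N)+C\sqrt\Lambda$. ■

The clock also governs sublinear convergence, which may occur when the sets are tangent. Fix a closed ball centered at a point of $X$. Let $S(k)$ be the supremum of $f_x(k)$ over the trajectories whose initial states lie in this ball.

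*Theorem 4:* Let $X\ne\emptyset$, and let two schedules satisfy Assumption 1 with the same $J$. If $\Theta'(k)^\beta S'(k)\to\zeta<\infty$ for some $\beta>0$, then $\Theta(k)^\beta S(k)\to\zeta$.

*Proof:* Trajectories stay in the ball by Lemma 3. So (19) gives $S(k)\le S'(k')+CS(l)/l$ whenever $\Theta(k)\ge\Theta'(k')+Cl$. Take $l=\lceil\eta k\rceil$ with a small fixed $\eta>0$, and take $k'$ maximal. By (4), as $k\to\infty$,
$$S(k)\le\frac{\zeta+o(1)}{((1-C\eta)\Theta(k))^\beta}+\frac{CS(\lceil\eta k\rceil)}{\eta k}.$$
This improves any bound of order $k^{-t}$ on $S(k)$ to one of order $k^{-\min\{\beta,t+1\}}$. Starting from $t=0$, we find that $k^\beta S(k)$ is bounded, so the last term is $o(k^{-\beta})$. Letting $\eta\to0$ gives $\limsup\Theta(k)^\beta S(k)\le\zeta$.

For the other direction, take $k'$ minimal with $\Theta'(k')\ge\Theta(k)+Cl$. Exchanging the schedules in (19) gives $S(k)\ge S'(k')-CS'(l)/l$. Letting $k\to\infty$ and then $\eta\to0$ gives $\liminf\Theta(k)^\beta S(k)\ge\zeta$. ■

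## V. Application to Time-Invariant Networks

Suppose that the weights $a^i_j(d)$ do not depend on $k$, and define
$$H=\sum_{i=1}^m\frac{p_i}{b_i}\sum_{j,d}d\,a^i_j(d).$$
Direct substitution shows that $\pi_i=p_i/(Hb_i)$ has both properties in Lemma 1. The clock is therefore $\Theta(k)=k/H$, and Theorem 3 takes the following form.

*Corollary 1:* Let $X\ne\emptyset$, $\Lambda<\infty$ and $0<\delta<1$. For two time-invariant schedules satisfying Assumption 1 with the same $J$,
$$\frac{N(\delta)}{N'(\delta)}=\frac{H}{H'}+O(\Lambda^{-1/2}).$$
If $J$ is reversible, then $N(\delta)=H\Lambda\ln(1/\delta)+O(\sqrt\Lambda)$. The constants depend only on the weights and $\delta$. For the algorithm (1),
$$H=\sum_{i=1}^m\frac{p_i}{1-a^i_i}.$$

Suppose that some self-loop weights in (1) are reduced, the other weights in those rows are increased proportionally, and the graph stays aperiodic. Then $H$ decreases. So the iteration count strictly decreases for every family of sets whose condition number is finite and exceeds a threshold depending only on the weights and $\delta$.

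This covers the solvable linear equations with nonnegativity constraints considered in [6], for which $\Lambda<\infty$ by Hoffman's bound [18]. The weight matrix of the first experiment there has diagonal $(0.3,0.4,0.4,0.3,0.5)$ and stationary distribution $(320,837,566,511,533)/2767$, so $1/H=1690/2767$. Deleting its self-loops and renormalizing the rows multiplies the iteration count by a factor that tends to $1690/2767\approx0.61$ as $\Lambda\to\infty$. The other experiments in [6] redistribute the weights in a way that changes $J$, so this figure is not a prediction for them.

The formula for $H$ also covers delays and update orders. Delaying the messages from $j$ to $i$ by $t_{ij}$ rounds adds $\sum_{i,j}p_iJ_{ij}t_{ij}$ to $H$. If $J$ is reversible and aperiodic and there are no self-loops, parallel updates have $H=1$. Sequential updates that use the newest states have $H=\sum_{i<j}p_iJ_{ij}=1/2$, whatever the order of the agents. The factor of two in [9] thus holds asymptotically for all linearly regular families of convex sets.

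Two examples show that the qualifications in the statement about self-loops are necessary.

*Example 1 (A well-conditioned problem):* Let $m=2$ and $X_1=X_2=\mathbb R$, and let both self-loop weights equal $a\in(0,1)$. Each step multiplies the error by $|2a-1|$. Reducing $a$ below $1/2$ slows the algorithm down.

*Example 2 (A change of proportions):* Let $m=3$, and let the second and third rows of the weight matrix be $(1,0,0)$. Compare the first rows $(1/2,1/4,1/4)$ and $(1/4,1/2,1/4)$. Both give a reversible $J$. The first has $p=(1/2,1/4,1/4)$ and $H=3/2$, and the second has $p=(1/2,1/3,1/6)$ and $H=7/6$. In both cases
$$Q(u)=p_2\|u^1-u^2\|^2+p_3\|u^1-u^3\|^2.$$
Let $X_2=\mathbb R^2$, and let $X_1$ and $X_3$ be lines through the origin at an angle $\varphi\to0$. Then $\Lambda\sim1/(p_3\varphi^2)$. By Corollary 1, the two iteration counts are asymptotic to $6\varphi^{-2}\ln(1/\delta)$ and $7\varphi^{-2}\ln(1/\delta)$. The network with the smaller self-loop is slower, although none of its other weights has decreased.

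## VI. Conclusion

Under Assumption 1, self-loops, bounded delays and update orders act on the projected consensus algorithm as a change of clock, with an error of the order of the initial residual for all time and all closed convex sets. This answers the question of Takahashi and Kawashima [6] in terms of the worst-case number of iterations to a fixed accuracy. With fixed proportions, smaller self-loops are faster on every sufficiently ill-conditioned linearly regular problem, and the statement fails if either fixed proportions or ill-conditioning is dropped. For reversible proportions we also obtained the leading term of the iteration count. Our constants come from path arguments and may grow exponentially with the size of the network. Their true order, and the extent to which the rate estimates are uniform as $\delta\to0$, remain open.
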